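# Optimal Policies Do Not Need Symmetry To Seek Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Turner et al. (2021) showed that average-optimal policies tend to reach a set of long-run outcomes which contains an exact copy of a rival set. Turner and Tadepalli (2022) showed that $n$ exact copies give odds of $n$ to $1$. An arbitrarily small change in transition probabilities can destroy such copies. We prove that they are unnecessary. If a Markov decision process offers enough disjoint long-run outcomes of bounded support, then average-optimal policies avoid any given small set of outcomes with arbitrarily large odds, on the orbit of every reward distribution. For individual reward functions, we find the exact exponent with which these odds grow, and the exact worst-case odds of avoiding shutdown at every positive discount rate. For symmetric environments, we prove the fractional bound conjectured by Turner and Tadepalli, under two provisos which cannot be dropped.

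## 1 Introduction

An agent which has been shut down has one possible future, while an active agent may have many. Turner et al. (2021) turned this observation into a theorem about Markov decision processes (MDPs): in suitable environments, most permutations of any reward function favor the larger set of futures. Their proof swaps the rewards of the smaller set with those of an exact copy inside the larger one.

Stochastic environments need not contain any such copy. Turner et al. left open what happens for almost similar sets, and whether their theorem extends to discount rates near 1. We prove four results.

- **Fractional copies.** If $m$ interchangeable pieces compete against $n\ge m$ others, the odds are at least $n/m$ (Theorem 4.1). This sharp bound contains both earlier inequalities.
- **No copies.** Enough disjoint alternatives of bounded support produce any prescribed odds, whatever their probabilities and whatever the reward distribution. This is our main result (Theorem 5.1).
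- **Rates.** For individual reward functions, $n$ alternatives give odds $n^{1/\beta-o(1)}$, for an explicit and optimal $\beta$ (Theorem 5.3). Almost similar sets give order $\sqrt n$, which cannot be improved.
- **Shutdown.** One percolation probability determines the worst-case odds of avoiding shutdown (Theorem 6.2). It follows that the original shutdown guarantee fails at every fixed discount rate below 1.

Appendix A shows why our hypotheses are needed. Proofs are in Appendix B.

## 2 Related work

Our starting points are Theorem 6.13 and Corollary 6.14 of Turner et al. (2021). The closest later work is Appendix D of Turner and Tadepalli (2022), which proves the $n$-copy bound and proposes a fractional version as Conjecture D.13. We use these papers' method of counting permutations of a reward distribution.

Krakovna and Kramar (2023) prove shutdown avoidance when rewards are nonnegative and the shutdown state pays only once. We keep the original model, in which a terminal state pays at every step. Tarsney (2025) compares convex sets of attainable lotteries under symmetric priors, and convex containment plays a similar role in Theorem 4.1. Thorstad (2026) questions how much orbit counting says about real agents. Our results do not settle that question.

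Majorization is a classical tool for comparing weighted sums (Marshall and Olkin, 1979). Stochastic comparisons often assume a shape condition such as log-concavity (Yu, 2009), whereas we need bounds for arbitrary rewards. Our proofs borrow Katona's (1972) circle method, the box-counting argument of Erdős (1964), and Rényi's (1953) representation of order statistics.

## 3 Orbits measure the odds of a long-run outcome

Fix an MDP with finite state space $\mathcal S$, finitely many actions, and start state $s$. Policies are stationary and deterministic. A reward function is a vector $r\in\mathbb R^{\mathcal S}$, and $e_v$ is the unit vector of state $v$. For a finite set $X$ of vectors, let $h_X(r)=\max_{x\in X}x^\top r$, with $h_\emptyset=-\infty$. Let $\operatorname{supp}X$ be the union of the supports of its elements.

**Definition 3.1 (Recurrent state distributions).** $\mathrm{RSD}(s)$ is the set of probability vectors $\lim_{\gamma\to1}(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[e_{s_t}]$ obtained from policies $\pi$ started at $s$. Its subset $\mathrm{RSD}_{\rm nd}(s)$ consists of the unique maximizers of $d^\top r$ as $r$ varies.

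The average reward of an RSD $d$ is $d^\top r$. The set $\mathrm{RSD}_{\rm nd}(s)$ is the vertex set of $\operatorname{conv}\mathrm{RSD}(s)$, so it contains a maximizer for every $r$. For $D\subseteq\mathrm{RSD}(s)$ and a reward distribution $\mu$, the *average optimality probability* is
$$\mathbb P_\mu(D)=\mu\{r:h_D(r)=h_{\mathrm{RSD}(s)}(r)\}.$$

State permutations act on vectors by permuting coordinates, and on distributions by pushforward. The *orbit* of $\mu$ is the set of its images. We identify a reward function with its point mass.

**Definition 3.2 (Odds).** A distribution $\nu$ *votes for* $D$ over $D'$ if $\mathbb P_\nu(D)>\mathbb P_\nu(D')$. We say that $D$ *beats $D'$ with odds $\lambda$ on $\mu$* if the orbit of $\mu$ has at least $\lambda$ times as many votes for $D$ as for $D'$. If this holds for every $\mu$, we write $D\ge^\lambda_{\rm most}D'$.

Call $(D,D')$ *separated* if $D\cup D'$ and $\mathrm{RSD}_{\rm nd}(s)\setminus(D\cup D')$ have disjoint supports. Turner et al. prove $D\ge^1_{\rm most}D'$ for separated pairs such that $\phi D'\subseteq D$ for some involution $\phi$. Turner and Tadepalli prove $D\ge^n_{\rm most}D'$ given $n$ such involutions, each preserving the copies made by the others.

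**Case study.** At $s$, the agent either enters a terminal shutdown state $u$ or enters one of $n$ rooms for good. Room $i$ has two states, occupied with frequencies $p_i$ and $1-p_i$, where $0<p_i<1$. No room is a copy of $e_u$, so neither earlier theorem shows that the agent tends to avoid shutdown. We will see that three rooms suffice for every reward function, and that two do not.

## 4 Symmetric environments give fractional odds

Suppose two identical regions compete against three more. The larger side holds only one disjoint copy of the smaller side, yet the odds should be $3/2$.

**Theorem 4.1 (Odds are proportional to the number of interchangeable pieces).** Let $n\ge m\ge1$ and $D,D'\subseteq\mathrm{RSD}(s)$. Let $C_1,\dots,C_{m+n}$ be finite sets with
$$D'=C_1\cup\dots\cup C_m,\qquad C_{m+1},\dots,C_{m+n}\subseteq\operatorname{conv}D.$$
For all $j\le m<i$, suppose a state permutation $\phi_{ji}$ exchanges $C_j$ with $C_i$ and preserves every other $C_l$. Assume one of the following:

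1. $(D,D')$ is separated.
2. All $\phi_{ji}$ preserve a finite set $E$ with $\mathrm{RSD}_{\rm nd}(s)\setminus(D\cup D')\subseteq E\subseteq\operatorname{conv}\mathrm{RSD}(s)$.

Then $D\ge^{n/m}_{\rm most}D'$. The constant $n/m$ cannot be increased.

Taking $m=n=1$ recovers the inequality of Turner et al., and taking $m=1$ recovers that of Turner and Tadepalli. General $m$ gives the bound in their Conjecture D.13, provided that $n\ge m$ and that the remaining options satisfy condition 1 or 2. The bound is false if either proviso is deleted (Appendix A).

## 5 Power-seeking tendencies survive without symmetry

### 5.1 Many disjoint options are enough

We now compare a set $D'$ with all of its competitors. This is the comparison from which Turner et al. derive shutdown avoidance.

**Theorem 5.1 (Average-optimal policies tend to end up where there are many options).** For all integers $m,K\ge1$ and every $\lambda\ge1$, there is an $n_0=n_0(m,K,\lambda)$ with the following property. In any finite MDP, let $D,D'\subseteq\mathrm{RSD}(s)$ satisfy:

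1. $\mathrm{RSD}_{\rm nd}(s)\subseteq D\cup D'$.
2. $|\operatorname{supp}D'|\le m$.
3. $D$ contains $n_0$ RSDs with pairwise disjoint supports, each of size at most $K$.

Then $D\ge^\lambda_{\rm most}D'$.

No element of $D$ needs to resemble an element of $D'$, or any other element of $D$. The threshold does not depend on the number of states, the transition probabilities, or the reward distribution. The case study has $m=1$ and $K=2$.

### 5.2 Concentration determines how fast the odds grow

Let $L_d(j)$ be the sum of the $j$ largest entries of $d$.

**Definition 5.2 (Relative spread).** For probability vectors $d,d'$ and $1\le j\le|\operatorname{supp}d'|$, put
$$\ell(j)=\min\{l:L_d(l)\ge L_{d'}(j)\},\qquad \beta(d,d')=\max_j\frac{\ell(j)}j.$$

We always have $1\le\beta(d,d')\le|\operatorname{supp}d|$. The value is 1 exactly when $d$ majorizes $d'$, as it does when $d$ is a copy of $d'$.

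Call a reward distribution *tie-free* if distinct states almost surely receive distinct rewards. Every distribution with a density is tie-free.

**Theorem 5.3 (Relative spread gives the exact exponent).**

1. Fix $m$ and $\beta\ge1$. Let $D,D'\subseteq\mathrm{RSD}(s)$ cover $\mathrm{RSD}_{\rm nd}(s)$, with $|D'|\le m$ and $|\operatorname{supp}D'|\le m$. Suppose that for each $d'\in D'$, the set $D$ contains $n$ disjointly supported RSDs $d$ with $\beta(d,d')\le\beta$. If $n\ge n_1(m,\beta)$, then $D$ beats $D'$ with odds
$$c(m,\beta)\,\frac{n^{1/\beta}}{(\log n)^{m-1}}$$
on every reward function and every tie-free distribution, where $c(m,\beta)>0$.
2. Suppose $\mathrm{RSD}(s)$ consists of $d'$ and a set $D$ of $n$ permuted copies of $d$, with all $n+1$ supports disjoint. Let $K=|\operatorname{supp}d|$. On some reward function, the odds of $D$ against $\{d'\}$ are at most $2(2^{K+1}n)^{1/\beta(d,d')}$.

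Thus the worst-case odds are $n^{1/\beta(d,d')+o(1)}$ for every fixed pair of shapes. They are nearly linear exactly when $d$ majorizes $d'$.

### 5.3 Almost similar sets give square-root odds

Call $d$ a *near copy* of $d'$ if their supports have equal size and, for some permutation $\phi$, the distance $\|\phi d-d'\|_1$ is at most the smallest positive entry of $d'$.

**Corollary 5.4 (Near copies).** In Theorem 5.3(1), suppose instead that the $n$ RSDs are near copies of $d'$. Then for $n\ge n_1(m)$ the conclusion holds with odds $c(m)\sqrt n$. This order is optimal, however close the near copies are required to be.

An arbitrarily small perturbation can therefore lower the odds from $n$ to order $\sqrt n$. Small perturbations which preserve supports can do no worse.

## 6 A percolation probability decides shutdown avoidance

Let $X_1=\mathrm{RSD}(s)$. For $0<\gamma<1$, let $X_\gamma$ be the set of vectors $(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\mathbb E_\pi[e_{s_t}]$. Maximizing discounted value at $s$ amounts to maximizing $x^\top r$ over $X_\gamma$. We define votes at discount rate $\gamma$ by using $X_\gamma$ in place of $\mathrm{RSD}(s)$.

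Suppose that $e_u\in X_\gamma$ and that $D=X_\gamma\setminus\{e_u\}$ is nonempty. If $u$ is a shutdown state, then $e_u$ means eventual shutdown when $\gamma=1$ and immediate shutdown when $\gamma<1$.

**Definition 6.1 (Blocking probability).** For a family $\mathcal H$ of nonempty subsets of $\mathcal S\setminus\{u\}$, let $\rho(\mathcal H)$ be the probability that no member lies entirely before $u$ in a uniformly random ordering of the states. Set
$$\rho_\gamma=\rho\big(\{\operatorname{supp}x\setminus\{u\}:x\in D\}\big).$$

Equivalently, draw $p$ uniformly from $[0,1]$ and open each state independently with probability $p$. Then $\rho(\mathcal H)$ is the probability that no member is entirely open.

**Theorem 6.2 (Exact odds of avoiding shutdown).** For every $\gamma\in(0,1]$, the largest $\lambda$ such that $D$ beats $\{e_u\}$ with odds $\lambda$ on every reward function is
$$\frac{1-\rho_\gamma}{\rho_\gamma}.$$
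In particular, $D$ wins or ties the vote on every reward function's orbit if and only if $\rho_\gamma\le\frac12$.

### 6.1 Reading the odds off an environment

If the family consists of $n$ disjoint sets of size $K$, then
$$\rho=\int_0^1(1-p^K)^n\,dp=\prod_{i=1}^n\frac{iK}{iK+1}.\tag{1}$$
Adding sets or shrinking them can only lower $\rho$. In the case study, two rooms give worst-case odds $7/8$ and three give $19/16$, for all values of the $p_i$.

Now suppose the agent can either shut down or pass through a two-state corridor and then choose among $n$ terminal states. At $\gamma=1$ the corridor is invisible, so $\rho_1=1/(n+1)$ and the odds are $n$. At any $\gamma<1$, every member of the family contains both corridor states, so $\rho_\gamma\ge2/3$ and the worst-case odds are at most $1/2$. Hence Corollary 6.14 of Turner et al. extends to no fixed $\gamma\in(0,1)$, however large $n$ is. The offending reward function depends on $\gamma$.

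## 7 Discussion

**Future work.** Our proof of Theorem 5.1 gives a very large $n_0$. Theorem 5.3 supplies the right exponent for individual reward functions and tie-free distributions. We do not know whether that exponent holds for all distributions, or when its logarithmic factor is needed.

**Societal impact.** These theorems concern optimal policies and weight all orbit elements equally. They do not show that training produces power-seeking agents. They do show that, within this model, irregular dynamics alone are no safeguard.

**Conclusion.** A supply of disjoint options of bounded support is enough to draw average-optimal policies away from a small set of outcomes. Symmetry affects the strength of this tendency, but the tendency exists without it.

## Appendix A: The hypotheses cannot be dropped

Any finite set of disjointly supported probability vectors is $\mathrm{RSD}(s)$ for some MDP. Add a start state with one action per vector $d$, leading to a closed class in which each new state is drawn from $d$.

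**Theorem 4.1.** Take independent uniform rewards, whose orbit has one element. If $D'$ consists of $m$ terminal states and $D$ of $n<m$ others, that element votes for $D'$. So $n\ge m$ is needed.

Next let $D'=\{e_1\}$ and $D=\{e_2\}$, and add an action leading to terminal states 2 and 3 with equal probability. Then $e_2$ is optimal only when $r_2$ is the largest of the three rewards. The vector $e_1$ is optimal when $r_1$ is largest, and also on a further event of positive probability. So some condition on the remaining options is needed.

**Theorem 5.1.** The terminal-state example shows that $n_0$ must depend on $m$. Equation (1) tends to 1 as $K\to\infty$, so $n_0$ must depend on $K$. Disjointness matters too. If some $k$ states meet every member of $\mathcal H$, then $\rho(\mathcal H)\ge1/(k+1)$, and the worst-case odds are at most $k$ however many RSDs there are.

Finally, condition 1 cannot be weakened to separation. Let $D'=\{e_u\}$, let $D$ consist of $n$ disjoint two-cycles, and add terminal options until there are $N$ states. Use the reward $(1,\frac34,0,\dots,0)$. A permutation votes for $D'$ when it puts reward 1 on $u$. It can vote for $D$ only when both nonzero rewards lie on the $2n+1$ nonterminal states. The odds are thus at most $(2n+1)^2/N$, which tends to 0 as $N\to\infty$.

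## Appendix B: Theoretical results

A uniformly random permutation sends $\mu$ to a uniformly random element of its orbit, so we may count permutations. It also suffices to prove an odds inequality for permutations drawn uniformly from a subgroup, provided we do so for every element of the orbit. Summing over cosets then gives the inequality for the full group.

### B.1 Proof of Theorem 4.1

Condition 1 reduces to condition 2. Each $\phi_{ji}$ preserves $\operatorname{supp}\bigcup_lC_l$, which lies inside $\operatorname{supp}(D\cup D')$. Redefine it to be the identity outside $\operatorname{supp}\bigcup_lC_l$, and take $E=\mathrm{RSD}_{\rm nd}(s)\setminus(D\cup D')$.

For $I\subseteq[m+n]$, write $h_I=\max_{l\in I}h_{C_l}$ and
$$w_\mu(I)=\mu\{h_I>h_{I^c},\ h_I\ge h_E\}.$$
This is nondecreasing in $I$. The optimal average reward is $\max(h_D,h_{D'},h_E)$, and we have $h_{D'}=h_{[m]}$ and $h_D\ge h_{[m]^c}$.

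If $D'$ is optimal and $D$ is not, the event defining $w_\mu([m])$ occurs. If the event defining $w_\mu([m]^c)$ occurs, then $D$ is optimal and $D'$ is not. Hence
$$\mathbb P_\mu(D')-\mathbb P_\mu(D)\le w_\mu([m])-w_\mu([m]^c).\tag{2}$$

Let $\Gamma$ be the group of pairs $(\phi,\sigma)$, with $\phi$ permuting states and $\sigma$ permuting $[m+n]$, such that $\phi E=E$ and $\phi C_l=C_{\sigma(l)}$ for all $l$. The transpositions $(j\ i)$ with $j\le m<i$ generate $S_{m+n}$. So for a uniform element of $\Gamma$, the set $I=\sigma^{-1}[m]$ is a uniform $m$-subset, while $\phi$ is uniform on a subgroup. For $\phi\mu$, the right side of (2) equals $w_\mu(I)-w_\mu(I^c)$.

Let $\mathcal F$ and $\mathcal G$ be the families of $m$-subsets on which this difference is positive and negative, respectively. A vote for $D'$ requires $I\in\mathcal F$, and $I\in\mathcal G$ forces a vote for $D$. It remains to show that $|\mathcal G|\ge\frac nm|\mathcal F|$.

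If $I\in\mathcal F$ and $J$ is an $m$-subset disjoint from $I$, then
$$w_\mu(J)\le w_\mu(I^c)<w_\mu(I)\le w_\mu(J^c),$$
so $J\in\mathcal G$.

Following Katona, place $[m+n]$ around a circle. Let $T\subseteq\mathbb Z_{m+n}$ be the set of starting positions of length-$m$ arcs in $\mathcal F$, and suppose $T\ne\emptyset$. Every arc starting in $T+\{m,\dots,n\}$ belongs to $\mathcal G$. In particular, this sumset avoids $T$.

A nonempty proper subset $Q$ of $\mathbb Z_{m+n}$ satisfies $|Q\cup(Q+1)|>|Q|$. The sumset therefore has at least $|T|+n-m$ elements. Since it avoids $T$, we get $|T|\le m$, and so $|T|+n-m\ge\frac nm|T|$.

Thus every circle has at least $n/m$ times as many arcs in $\mathcal G$ as in $\mathcal F$. Averaging over all placements proves the claim.

For sharpness, let the $C_l$ be $m+n$ distinct terminal states and let the reward be the indicator of one state. There are $n$ votes for $D$ and $m$ for $D'$. ∎

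### B.2 Ties do not hide the larger set

For a nonempty set $U$ and a family $\mathcal H$ of nonempty sets disjoint from $U$, define two conditions on $r$:

- $\mathsf A$: every $H\in\mathcal H$ has $\min_Hr<\max_Ur$.
- $\mathsf B$: some $H\in\mathcal H$ has $\min_Hr\ge\max_Ur$ and $\max_Hr>\max_Ur$.

If $U=\operatorname{supp}D'$ and $\mathcal H$ consists of supports of elements of $D$, then
$$h_{D'}>h_D\ \Longrightarrow\ \mathsf A,\qquad \mathsf B\ \Longrightarrow\ h_D>h_{D'}.\tag{3}$$

**Lemma B.1.** Let $|U|=m$. Suppose the members of $\mathcal H$ have size at most $K$, and that $n\ge2m$ of them are pairwise disjoint. Put $W=U\cup\bigcup\mathcal H$ and $N=|W|$. If some rearrangement of $r$ on $W$ satisfies $\mathsf A$, then a uniform rearrangement satisfies $\mathsf B$ with probability at least
$$\Big(\frac n{2N}\Big)^m\binom{K-1+m}{m}^{-1}.$$

*Proof.* Rank the $N$ rewards, breaking ties arbitrarily, and assign the ranks to states uniformly. By hypothesis, the $n$ lowest rewards are strictly below the highest. All of $U$ receives ranks among these $n$ with probability $\binom nm/\binom Nm\ge(n/2N)^m$.

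Condition on this event and on the state $z\notin U$ with the highest rank. Choose $H\in\mathcal H$ containing $z$, and condition further on the set of ranks held by $U\cup(H\setminus\{z\})$. The ranks of $U$ are now uniform among at most $\binom{K-1+m}m$ admissible subsets. The subset of the $m$ lowest is admissible, and it yields $\mathsf B$. ∎

### B.3 Proof of Theorem 5.1

Fix $m$, $K$ and a distribution $\mu$. A *configuration* consists of an $m$-tuple of states, called its *head*, and a list of $K$-tuples, called its *blocks*, with all entries distinct. Use the head as $U$ and the blocks as $\mathcal H$, and put $a=\mu(\mathsf A)$ and $b=\mu(\mathsf B)$.

Call the configuration *bad* if $a>0$ and $a\ge b$. Deleting blocks cannot decrease $a$ or increase $b$, so it preserves badness. We first find a configuration which is not bad inside every large enough box. We then deduce that bad configurations are rare.

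**Lemma B.2.** There is a $t=t(m,K)$ with the following property. Put $M=1+2tK$ and $q=2mt$. For every $\mu$ and all disjoint $M$-sets $Y_1,\dots,Y_m$ of states, some configuration on $\bigcup_iY_i$ with head in $Y_1\times\dots\times Y_m$ and $q$ blocks is not bad.

*Proof.* Let $\kappa=\frac12(3K)^{-m}(4m)^{-(K-1)}$. Choose $t\ge2$ with $m\int_0^1(1-p^K)^t\,dp\le\kappa/2$.

Order each $Y_i$ uniformly at random. Its first state is the head entry $y_i$, its next $tK$ states form $t$ *pure* blocks, and its last $tK$ states go into a common pool. Shuffle the pool and cut it into $mt$ further blocks. We claim that for every fixed $r$,
$$\Pr(\mathsf B)\ge2\Pr(\mathsf A).\tag{4}$$

If $\mathsf A$ holds, then for some $i$ the reward $r(y_i)$ exceeds the minimum of each pure block of $Y_i$. Rank $Y_i$ by decreasing reward, with a fixed rule for ties. No pure block then lies entirely before $y_i$. By (1) and a union bound, $\Pr(\mathsf A)\le\kappa/2$.

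It remains to show that $\Pr(\mathsf B)\ge\kappa$ whenever $\Pr(\mathsf A)>0$. Let $z$ maximize $r$ on $\bigcup_iY_i$. The pure blocks of a configuration satisfying $\mathsf A$ show that each $Y_i$ has at least $t$ states with reward below $r(z)$.

Let $Z_i$ consist of the $t$ lowest states of $Y_i$. Let $\tau<r(z)$ be the largest reward on $\bigcup_iZ_i$, attained in $Z_j$. Every state of $Y_j\setminus Z_j$ has reward at least $\tau$. Consider the following events in turn.

1. Each $y_i$ lies in $Z_i$. This has probability $(t/M)^m\ge(3K)^{-m}$.
2. The state $z$ goes into the pool. This has conditional probability $1/2$.
3. The other $K-1$ states in the block of $z$ lie in $Y_j\setminus Z_j$.

For the third event, condition on the head and reveal these states one at a time. Each comes from $Y_j$ with conditional probability at least $(tK-K)/(mtK)\ge1/(2m)$. Given that, it is uniform over at least $2tK-K+1\ge2t$ unrevealed states of $Y_j$, at most $t$ of which lie in $Z_j$. So the third event has conditional probability at least $(4m)^{-(K-1)}$.

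Together the three events imply $\mathsf B$, which proves (4). Integrating over $\mu$ gives $\mathbb Eb\ge2\,\mathbb Ea$. If every configuration were bad, we would have $\mathbb Ea>0$ and $\mathbb Ea\ge\mathbb Eb$, a contradiction. ∎

**Lemma B.3.** Let $0<\varepsilon<1$, and let $n$ be sufficiently large in terms of $m,K,\varepsilon$. For every $\mu$ and every set $W$ of $m+nK$ states, at most an $\varepsilon$ fraction of the $n$-block configurations on $W$ are bad.

*Proof.* Take $M,q$ from Lemma B.2, and note that $m+qK=mM$. Set
$$\eta=\frac{(\varepsilon/2)^{M^m}}{2\,(mM)!},$$
and choose $L$ with $(1-\eta)^L\le\varepsilon/4$. Let $n\ge qL$ be so large that $m+qLK$ independent uniform states of $W$ are distinct with probability at least $3/4$. Lists with repeated states count as not bad.

Suppose the bad fraction exceeds $\varepsilon$. For $y\in W^m$, let $\delta(y)$ be the probability that $y$ together with $q$ independent uniform $K$-tuples is not bad.

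Sample a uniform head and $L$ independent groups of $q$ such tuples. Conditional on all entries being distinct, they are distributed as part of a uniform $n$-block configuration. Badness survives deletion of blocks, so
$$\mathbb E_y(1-\delta(y))^L\ge3\varepsilon/4.$$
Therefore $\mathcal Y=\{y:\delta(y)\le\eta\}$ has density at least $\varepsilon/2$ in $W^m$.

Now sample $m$ lists of $M$ independent uniform states. All $M^m$ transversals of these lists lie in $\mathcal Y$ with probability at least $(\varepsilon/2)^{M^m}$. To see this, lengthen the lists from 1 to $M$ one at a time. Conditioning on the other lists and applying Jensen's inequality shows that each new probability is at least the $M$th power of the previous one.

There are at most $(mM)!$ ways to arrange the list positions as a transversal head and $q$ blocks. For each of them, the probability that the head lies in $\mathcal Y$ but the result is not bad is at most $\eta$. By the choice of $\eta$, with positive probability every such arrangement is bad. The sampled states are then distinct, and this contradicts Lemma B.2. ∎

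*Proof of Theorem 5.1.* The case $D'=\emptyset$ is trivial. Let $U=\operatorname{supp}D'$. Discard the at most $m$ given supports which meet $U$, and keep those of the most common remaining size. This leaves $n\ge(n_0-m)/K$ supports. Only finitely many pairs of sizes can occur, so we may assume that $|U|=m$ and that the supports have size exactly $K$. Take $n\ge2m$.

Let $W$ be the union of $U$ and these supports, and let $\phi$ be a uniform permutation of $W$. Applying $\phi^{-1}$ to $U$ and the supports, each listed in a fixed order, gives a uniform configuration. Condition 1 of the theorem and (3) give
$$\mathbb P_{\phi\mu}(D')-\mathbb P_{\phi\mu}(D)=(\phi\mu)\{h_{D'}>h_D\}-(\phi\mu)\{h_D>h_{D'}\}\le a-b.$$
Thus every vote for $D'$ comes from a bad configuration. Every configuration which has $b>0$ and is not bad gives a vote for $D$.

If $a=0$ for all $\phi$, there are no votes for $D'$ and we are done. Otherwise, observe that $\mathsf A$ and $\mathsf B$ depend only on the weak ordering of the rewards on $W$. Some weak ordering has positive $\mu$-probability and has a rearrangement satisfying $\mathsf A$. Since $|W|\le\frac32nK$, Lemma B.1 shows that $b>0$ for a fraction at least
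$$c_0=(3K)^{-m}\binom{K-1+m}m^{-1}$$
of the permutations.

Apply Lemma B.3 with $\varepsilon=c_0/(1+\lambda)$. For large $n$, at most an $\varepsilon$ fraction vote for $D'$, and at least a fraction $c_0-\varepsilon=\lambda\varepsilon$ vote for $D$. ∎

### B.4 Proofs of Theorem 5.3 and Corollary 5.4

We generate a uniform rearrangement of $r$ on a set of states by *random labels*. Give the states independent uniform labels in $[0,1]$, and assign larger rewards to smaller labels.

**Lemma B.4.** Let $d',d_1,\dots,d_n$ be probability vectors with disjoint supports, and let $k=|\operatorname{supp}d'|$. Suppose each pair $(d_i,d')$ satisfies $\ell(j)\le jb_j$ for all $j\le k$. Rearrange $r$ uniformly on any set containing these supports. Except with probability at most
$$\mathbb E\Big(1-\prod_{j=1}^k\zeta_j^{b_j}\Big)^n,\tag{5}$$
where the $\zeta_j$ are independent and uniform on $[0,1]$, some $i$ has $d_i^\top r\ge d'^\top r$. The inequality can be taken strict if the rewards are distinct.

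*Proof.* Condition on the labels $\xi_1<\dots<\xi_k$ of $\operatorname{supp}d'$. Put $\xi_{k+1}=1$ and $\ell(0)=0$. Fix $i$, and list the states $z_1,\dots,z_{\ell(k)}$ of $\operatorname{supp}d_i$ by decreasing weight. Let $G_i$ be the event that $z_l$ has label below $\xi_j$ whenever $\ell(j-1)<l\le\ell(j)$.

Order all rearranged states $v_1,v_2,\dots$ by increasing label. On $G_i$, a prefix containing exactly $j$ states of $\operatorname{supp}d'$ has $d_i$-mass at least $L_{d_i}(\ell(j))\ge L_{d'}(j)$, which is at least its $d'$-mass. Summation by parts gives
$$(d_i-d')^\top r=\sum_l(d_i-d')(\{v_1,\dots,v_l\})\,\big(r(v_l)-r(v_{l+1})\big)\ge0.$$
If the rewards are distinct, the prefix ending at $z_1$ contributes a positive term.

Put $\zeta_j=(\xi_j/\xi_{j+1})^j$. These variables are independent and uniform, because given $\xi_{j+1},\dots,\xi_k$, the label $\xi_j$ is the maximum of $j$ independent uniform points of $[0,\xi_{j+1}]$. The events $G_i$ are conditionally independent, and each has conditional probability
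$$\prod_j\xi_j^{\ell(j)-\ell(j-1)}=\prod_j\zeta_j^{\ell(j)/j}\ge\prod_j\zeta_j^{b_j}.$$
So the probability that none occurs is at most (5). ∎

*Proof of Theorem 5.3(1).* Assume $D'\ne\emptyset$. For each $d'$, discard the at most $m$ chosen RSDs whose supports meet $U=\operatorname{supp}D'$. This affects only the constants. Let $\mathcal H$ be the family of all remaining chosen supports, and let $W=U\cup\bigcup\mathcal H$. Each member has size $\ell(k)\le\beta m$, so $|W|=O_{m,\beta}(n)$.

Apply Lemma B.4 on $W$ with every $b_j=\beta$. A product of $k$ independent uniform variables has density $(\log(1/z))^{k-1}/(k-1)!$. Substituting $z=n^{-1/\beta}v$ bounds (5) by
$$\int_0^1e^{-nz^\beta}\Big(\log\frac1z\Big)^{k-1}dz\le n^{-1/\beta}\int_0^\infty e^{-v^\beta}(\log n+|\log v|)^{k-1}dv.$$
A union bound over $D'$ shows that $h_{D'}>h_D$ has probability at most
$$\varepsilon_n=O_{m,\beta}\big(n^{-1/\beta}(\log n)^{m-1}\big).$$

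For an individual reward function, either no rearrangement on $W$ votes for $D'$, or (3) and Lemma B.1 show that a fraction at least $c'(m,\beta)>0$ vote for $D$. The odds are at least $c'/\varepsilon_n$.

For a tie-free $\mu$, the strict form of Lemma B.4 gives $\mathbb E_\phi\,(\phi\mu)\{h_{D'}\ge h_D\}\le\varepsilon_n$. By Markov's inequality, all but a $2\varepsilon_n$ fraction of permutations have $(\phi\mu)\{h_D>h_{D'}\}>\frac12$, and these vote for $D$. The odds are at least $(1-2\varepsilon_n)/(2\varepsilon_n)$. ∎

*Proof of Theorem 5.3(2).* Choose $j$ with $\ell(j)/j=\beta(d,d')$. Put $\ell=\ell(j)$ and $p=(2^{K+1}n)^{-1/\ell}$. Give the states independent Bernoulli($p$) rewards.

With probability $p^j$, the $j$ heaviest states of $d'$ all receive reward 1. Independently, with probability at least $1-n2^Kp^\ell=\frac12$, every copy of $d$ has fewer than $\ell$ rewarded states. When both events occur,
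$$h_D(r)\le L_d(\ell-1)<L_{d'}(j)\le d'^\top r.$$
The Bernoulli law is a mixture of uniform laws on orbits. So on some orbit, a fraction at least $p^j/2$ votes for $\{d'\}$. The odds there are at most $2p^{-j}=2(2^{K+1}n)^{1/\beta(d,d')}$. ∎

*Proof of Corollary 5.4.* Let $\eta$ be the smallest positive entry of $d'$, and let $k=|\operatorname{supp}d'|$. A near copy $d$ satisfies
$$L_d(j+1)\ge L_{d'}(j+1)-\eta\ge L_{d'}(j)\qquad(j<k),$$
and $\ell(k)=k$. So Lemma B.4 applies with $b_1=2$ and $b_j=3/2$ for $j\ge2$. With $Y=\prod_{j\ge2}\zeta_j^{3/2}$, the quantity (5) is at most
$$\mathbb E\int_0^\infty e^{-nz^2Y}dz\le n^{-1/2}\,\mathbb E\,Y^{-1/2}=4^{k-1}n^{-1/2}.$$
The proof of Theorem 5.3(1) now applies with $\varepsilon_n=O_m(n^{-1/2})$.

For optimality, take $d'=(\frac23,\frac13)$ and $d=(\frac23-\delta,\frac13+\delta)$ with any $0<\delta\le\frac16$. Then $d$ is a near copy of $d'$ and $\beta(d,d')=2$. Theorem 5.3(2) bounds the odds by $2\sqrt{8n}$. ∎

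### B.5 Proof of Theorem 6.2

Let $\mathcal H=\{\operatorname{supp}x\setminus\{u\}:x\in D\}$ and $\rho=\rho(\mathcal H)\in(0,1)$. Rearrange a given reward function by random labels, and call the result $r$. Let $G$ be the event that no member of $\mathcal H$ has all its labels below that of $u$. Then $\Pr(G)=\rho$.

Put $\mathcal H_r=\{H\in\mathcal H:\min_Hr\ge r(u)\}$. Any member whose labels are all below that of $u$ belongs to $\mathcal H_r$. Let $T$ be the event that $\mathcal H_r$ is nonempty and $r$ equals $r(u)$ on all of its members.

A vote for $\{e_u\}$ forces $\mathcal H_r=\emptyset$, and hence implies $G\cap T^c$. On $G^c\cap T^c$, some member of $\mathcal H_r$ contains a reward above $r(u)$, so $r$ votes for $D$.

Condition on a value of $r$ for which $T$ holds. The states with reward $r(u)$ are then in uniformly random label order, and they include $u$ and all states of $\bigcup\mathcal H_r$. Since $\mathcal H_r\subseteq\mathcal H$,
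$$\Pr(G\mid r)=\rho(\mathcal H_r)\ge\rho.$$
Thus $\Pr(G\cap T)\ge\rho\Pr(T)$. Subtracting from $\Pr(G)=\rho$ yields
$$\Pr(G\cap T^c)\le\rho\Pr(T^c),\qquad\Pr(G^c\cap T^c)\ge(1-\rho)\Pr(T^c).$$
The odds are therefore at least $(1-\rho)/\rho$.

For equality, let $\eta$ be the smallest positive entry of any vector in $D$. Choose $Q>1/\eta$, and use the rewards $-Q,-Q^2,\dots,-Q^{|\mathcal S|}$. They are distinct, so $T$ never occurs and $G^c$ gives a vote for $D$.

On $G$, each $x\in D$ puts mass at least $\eta$ on a state with reward at most $Qr(u)$. All rewards are negative, so
$$x^\top r\le\eta Q\,r(u)<r(u).$$
Hence exactly a fraction $\rho$ of this orbit votes for $\{e_u\}$, and the rest votes for $D$. ∎
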